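# Minimax Tracking Rates of Computed-Torque Control with Gaussian Process Regression for Manipulators with Unknown Smooth Inertia

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gaussian Process regression can correct the model of a computed-torque controller, so that training data take the place of feedback gain. We determine how far this exchange can be taken. The manipulator has $n$ rotational joints, its inertia and gravity terms are unknown within a ball of $C^r$ functions, $r\ge3$, and $m$ torque samples with Gaussian noise are recorded before the reference is chosen. For static state feedback that must track all references with bounded position, velocity and acceleration, the optimal product of gain and tracking error has the exact order

$$m^{-\frac{r-1}{2(r-1)+n-1/2}}+\Big(\frac{\log m}{m}\Big)^{\frac{r}{2r+n}}.$$

The lower bound allows adaptive sampling and any learning method. The control law of Beckers, Umlauft and Hirche attains it with the posterior mean of a suitable kernel. For $n\ge2$, this is polynomially faster than any estimate of the torque itself, for which the dimension $n-1/2$ becomes at least $n$. For the original stochastic law with a squared exponential kernel, the true noise variance and a polynomially bounded signal variance, it becomes at least $3n$, up to logarithms.

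## 1. Introduction

Computed-torque control cancels the dynamics of a manipulator with a model and leaves the remainder to a PD feedback. A better model permits lower gains, which matters wherever a robot must be compliant. If no reliable parametric model exists, Gaussian Process (GP) regression can infer the missing torque from measurements (Rasmussen and Williams, 2006).

Beckers et al. (2017) add such a GP to an augmented PD law. Their main statements are that the tracking error is bounded for every data set and that the bound vanishes as the number of training points grows. They give no rate. Beckers et al. (2019) compute an explicit ultimate bound. Lederer et al. (2020, 2021, 2023) relate such bounds to the density of the data and obtain vanishing errors for dynamics drawn from the prior. These are upper bounds, derived from the size of the prediction error. He et al. (2026) study statistical limits of data-driven control for parametric models. To our knowledge, the best achievable tracking error for a nonparametric manipulator model has not been determined.

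The contribution of this paper is that rate, for static feedback trained offline on manipulators with $C^r$ model errors. Theorem 1 gives the lower bound. Theorem 2 attains it from every initial state, for fixed gains and for gains growing as a small power of $m$. For two or more joints, the rate is better than the best possible prediction error, so no bound proportional to that error can reach it. Theorem 3 gives an example on which the original stochastic law is polynomially suboptimal.

Several ideas come from statistics. The regression rates are due to Stone (1982), and Castro et al. (2005) extend the mean-square lower bound to adaptive sampling. Our lower bound is a variant of Assouad's method (Tsybakov, 2009). Its thin cells, and the principle that a smooth curve can collect favorable noise, appear in the filament detection problem of Arias-Castro et al. (2006). It is also known that integral functionals call for less smoothing than function values (Goldstein and Messer, 1992).

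Section 2 introduces the model and the performance measure. Section 3 proves the lower bound and constructs the optimal controller. Section 4 treats the squared exponential kernel.

## 2. Background

*Notation.* The Euclidean and operator norms are written $|\cdot|$, and $\iota_1,\dots,\iota_n$ are the unit vectors. The symbols $\lesssim,\gtrsim,\asymp$ hide positive constants that depend only on the quantities fixed in Section 3.1, and on a further parameter if it is shown as a subscript. The number $m$ is sufficiently large throughout. Expectations are outer expectations where measurability is in question.

### 2.1 Gaussian Process Regression

Consider a zero-mean GP with kernel $k$, inputs $z_1,\dots,z_m$, outputs $Y\in\mathbb R^m$ and noise variance $\sigma^2$. Let $K$ be the kernel matrix, $\mathbf k(z)=(k(z,z_i))_i$ and $\mathbf w=(K+\sigma^2I)^{-1}\mathbf k(z)$. The posterior has mean $\mu(z)=\mathbf w^\top Y$ and variance $\operatorname{var}(z)=k(z,z)-\mathbf w^\top\mathbf k(z)$.

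For every $\phi$ in the reproducing kernel Hilbert space, with norm $\|\cdot\|_k$,

$$\|\mu\|_k\le\frac{|Y|}{2\sigma},\qquad \phi(z)^2\le\operatorname{var}(z)\Big(\|\phi\|_k^2+\sigma^{-2}\sum_i\phi(z_i)^2\Big).\tag{1}$$

The first inequality follows by diagonalizing $K$. The second follows from Cauchy–Schwarz and the identity

$$\operatorname{var}(z)=\Big\|k(z,\cdot)-\sum_i\mathbf w_ik(z_i,\cdot)\Big\|_k^2+\sigma^2|\mathbf w|^2.$$

We use one GP per joint, collect the means in $\mu$, and write $\Sigma$ for the diagonal matrix of posterior standard deviations.

### 2.2 Dynamic Model of a Robot Manipulator

For a symmetric matrix field $M(q)$, define

$$C_M(q,v)x=\tfrac12\big[(\partial_vM)x+(\partial_xM)v-\nabla_q(v^\top Mx)\big],$$

where $\partial_v$ is the derivative in $q$ along $v$. The manipulator is

$$H(q)\ddot q+C(q,\dot q)\dot q+g(q)=\tau,\qquad C=C_H,\tag{2}$$

so $\dot H-2C$ is skew-symmetric. An estimated model $\hat H$, $\hat C=C_{\hat H}$, $\hat g$ is known. With $H=\hat H+M$ and $g=\hat g+b$, the missing torque at $z=(a,v,q)$ is

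$$f(z)=M(q)a+C_M(q,v)v+b(q).\tag{3}$$

For a reference $q_d$, put $e=q-q_d$, $\xi=(e,\dot e)$, $z_d=(\ddot q_d,\dot q_d,q_d)$ and $q_c=(\ddot q_d,\dot q_d,q)$. The law of Beckers et al. (2017), with a gain factor $\kappa\ge1$, is

$$u=\hat H(q)\ddot q_d+\hat C(q,\dot q)\dot q_d+\hat g(q)+\mu(q_c)-\kappa K_d\dot e-\kappa K_pe.\tag{4}$$

Its *deterministic* version is $\tau=u$. Its *stochastic* version is $\tau\,dt=u\,dt+\Sigma(q_c)\,dW$, with a standard Brownian motion $W$ independent of the data.

### 2.3 Gain and Tracking Error

Any error can be reduced by stiffer feedback, and stiffness can be hidden in the learned term. A lower bound must therefore count the total gain.

**Definition 1 (Static control law).** A static control law assigns to the data and the entire reference an input

$$\tau\,dt=u(t,q,\dot q)\,dt+S(t,q,\dot q)\,dW$$

with continuous $u$ and bounded continuous $S$. For given data, its *gain* $\Lambda$ is the smallest constant such that

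$$|u(t,q,\dot q)-u(t,q_d,\dot q_d)|\le\Lambda|\xi|$$

for all references, times and states.

**Definition 2 (Gain-error product).** For given data and a given manipulator, start at $\xi(0)=0$ and set

$$J=(1+\Lambda)\,\sup_{q_d}\,\limsup_{T\to\infty}\Big(\frac1T\int_0^T\mathbb E_W|\xi|^2dt\Big)^{1/2}.$$

Set $J=\infty$ if $\Lambda=\infty$ or a global solution fails to exist. Let $\bar J_m$ be the supremum over manipulators of the expectation of $J$ over the data.

## 3. Optimal Tracking with a Learned Model

### 3.1 Conditions

Fix integers $n\ge1$, $r\ge3$ and $\nu\ge2$, and constants $\bar c,L,\sigma>0$.

- **C1.** The references are all $C^\nu$ curves on $[0,\infty)$ with $|q_d^{(i)}|\le\bar c$ for $0\le i\le\nu$.
- **C2.** The matrices $K_p,K_d$ are symmetric positive definite and $\lambda_{\min}(K_d)>\beta$. Here $|C_M(q,x)v|\le\beta|x|$ for all $q,x$, all $|v|\le\bar c$ and all $M$ in C3.
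- **C3.** The functions $\hat H,\hat g,M,b$ are $C^r$ and $2\pi$-periodic in each joint. The manipulators are all those with $\|M\|_{C^r},\|b\|_{C^r}\le L$. Moreover $\hat H\succeq2LI$, so that $H\succeq LI$.
- **C4.** The data $\mathcal D$ consist of at most $m$ pairs $(z_i,y_i)$, where $y_i$ is $f(z_i)$ plus independent $\mathcal N(0,\sigma^2I)$ noise. Each input lies in $Z=\{(a,v,q):|a|,|v|\le\bar c\}$ and may depend on earlier pairs and on an independent random seed, which we include in $\mathcal D$.

For $\nu=2$, C1 is the reference class of Beckers et al. (2017). Condition C2 is their gain condition and is needed only for the upper bound. The manipulators in C3 satisfy their structural and model error assumptions.

The Coriolis torque has one derivative fewer than the inertia. We therefore put

$$s=r-1,\qquad d=n-1+\frac1\nu,\qquad \varepsilon_m=m^{-\frac{s}{2s+d}}+\Big(\frac{\log m}{m}\Big)^{\frac r{2r+n}}.$$

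The first term dominates exactly when $r(1-1/\nu)<n$. For $\nu=2$ this means $r<2n$.

### 3.2 Lower Bound

**Theorem 1.** *Under C1, C3 and C4, every sampling scheme and every static control law satisfy $\bar J_m\gtrsim\varepsilon_m$.*

The proof uses two lemmas. Define the average

$$\langle x\rangle_T=\frac2{T^2}\int_0^T\!\!\int_0^tx(t')\,dt'\,dt.$$

For $x\ge0$ it is at most $\frac2T\int_0^Tx$. For periodic $x$ it converges to the mean over a period, denoted $\langle x\rangle$.

**Lemma 1 (Torque balance).** *Fix data and a manipulator with $J\le\epsilon$, where $0<\epsilon\le1$. For a reference, let $u_0(t)=u(t,q_d,\dot q_d)$, and let $\tau_d$ be the left side of (2) along $q_d$.*

*(a) We have $\limsup_T|\langle u_0-\tau_d\rangle_T|\lesssim\epsilon$.*

*(b) If $n\ge2$ and $S$ is diagonal with $S_{22}>0$, then for a constant $c_1$,*

$$\liminf_T\big\langle\mathbb E_W[S_{22}^{-2}\mathbf 1\{|e|\le c_1\epsilon\}]\big\rangle_T\gtrsim\epsilon^{-2}.$$

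**Proof.** Let $F(q,v)=g(q)-\frac12\nabla_q(v^\top Hv)$. Then (2) reads $d(H\dot q)=(u-F)dt+S\,dW$. The momentum error $p=H(q)\dot q-H(q_d)\dot q_d$ thus satisfies

$$dp=(u_0-\tau_d+R)\,dt+S\,dW,\qquad |p|\lesssim|\xi|,\qquad |R|\lesssim(1+\Lambda)|\xi|+|\xi|^2.$$

Since $J\le\epsilon$, we have $\limsup\langle\mathbb E_W|R|\rangle_T\lesssim\epsilon$ and $T^{-2}\int_0^T\mathbb E_W|p|\,dt\to0$. Taking expectations and integrating twice proves (a).

For (b), let $X=p_2-\mathbb E_Wp_2$, so that $dX=(R_2-\mathbb E_WR_2)dt+S_{22}dW_2$. Apply Itô's formula to $\phi(X)=(\epsilon^2+X^2)^{1/2}$. Since $|\phi'|\le1$, the same averaging gives

$$\limsup_T\langle\mathbb E_W[\phi''(X)S_{22}^2]\rangle_T\lesssim\epsilon.$$

Let $\mathcal A_t=\{|e|\le c_1\epsilon,\ |X|\le c_1\epsilon\}$. For large $c_1$, Chebyshev's inequality gives $\liminf\langle\mathbb P_W(\mathcal A_t)\rangle_T\ge1/2$. On $\mathcal A_t$ we have $\phi''(X)\gtrsim1/\epsilon$, so $\limsup\langle\mathbb E_W[S_{22}^2\mathbf 1_{\mathcal A_t}]\rangle_T\lesssim\epsilon^2$. Cauchy–Schwarz now yields (b). ∎

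**Lemma 2 (Unresolved signs).** *Let $f_\theta=\sum_{j=1}^N\theta_j\phi_j$, where the $\phi_j$ have disjoint supports and $|\phi_j|\le\delta$ on $Z$. Draw $\theta$ uniformly from $\{\pm1\}^N$ and generate $\mathcal D$ from $f_\theta$. Let $\theta'$ be a conditionally independent copy of $\theta$ given $\mathcal D$.*

*Given $\mathcal D$, the events $\{\theta_j\ne\theta_j'\}$ are independent. With probability at least $1/2$, their conditional probabilities $\pi_j$ satisfy*

$$\frac1N\sum_j\pi_j\ge\frac12\exp\Big(-2-\frac{4m\delta^2}{N\sigma^2}\Big).$$

**Proof.** The quantity $|f_\theta(z)|$ does not depend on $\theta$. Hence, also for adaptive inputs, the likelihood is proportional to $\prod_j\exp(\theta_jL_j/2)$, where $L_j=2\sigma^{-2}\sum_iy_i^\top\phi_j(z_i)$. The posterior is a product measure, with

$$\pi_j=\frac{2\exp|L_j|}{(1+\exp|L_j|)^2}\ge\tfrac12\exp(-|L_j|),$$

$$\mathbb E[\theta_jL_j\mid\mathcal D]=|L_j|\tanh(|L_j|/2)\ge|L_j|-1.$$

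Moreover, $\mathbb E\sum_j\theta_jL_j=2\sigma^{-2}\,\mathbb E\sum_i|f_\theta(z_i)|^2\le2m\delta^2/\sigma^2$. Apply Markov's inequality to $N^{-1}\sum_j|L_j|$, and then Jensen's inequality. ∎

**Proof of Theorem 1.** We apply Lemma 2 to two families of manipulators. Let $J_\theta$ and $J_{\theta'}$ be the values of $J$ when the controller built from $\mathcal D$ drives the manipulators $\theta$ and $\theta'$. The pairs $(\theta,\mathcal D)$ and $(\theta',\mathcal D)$ have the same law, so $\mathbb E[J_\theta+J_{\theta'}]\le2\bar J_m$.

The signal $u_0$ is the same for both manipulators. For every periodic reference, Lemma 1(a) therefore gives

$$|\langle f_\theta(z_d)-f_{\theta'}(z_d)\rangle|\lesssim J_\theta+J_{\theta'}.\tag{5}$$

This also holds if one of the two values exceeds one, since the left side is bounded. The reference in (5) may depend on $\theta$ and $\theta'$.

Choose smooth functions $\varphi,\chi:\mathbb R\to[0,1]$ as follows. The function $\varphi$ is even and supported in $[-\frac13,\frac13]$, with $\varphi(0)=1$ and $\varphi'(\frac14)<0$. The function $\chi$ equals one on that interval and is supported in $(-\frac12,\frac12)$.

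Write $q=\rho x$ for a small constant $\rho\le1$. Divide $[0,1]^n$ into $N$ cells of size $\ell\times h\times\dots\times h$, where $\ell\ge h$, with centers $o_j$. Define

$$U_j(q)=\varphi\Big(\frac{x_1-o_{j1}}\ell\Big)\prod_{i\ge2}\varphi\Big(\frac{x_i-o_{ji}}h\Big),$$

extended periodically in $q$. For a small constant $c_0$, all functions $c_0h^r\sum_j\theta_jU_j$ have $C^r$ norm at most $L$.

*Inertia, $n\ge2$.* Take $1/\ell=\lceil m^{1/(\nu(2s+d))}\rceil$ and $h=\ell^\nu$, so that $N=h^{-d}$. Let

$$M=c_0h^r\sum_j\theta_jU_j\,\iota_1\iota_1^\top,\qquad b=0.$$

Then $\delta\lesssim h^s$ and $m\delta^2/N\lesssim1$. With $\omega_j=(\theta_j-\theta_j')/2$, Lemma 2 gives $\mathbb E[N^{-1}\sum_j|\omega_j|]\gtrsim1$.

Among the rows of $1/\ell$ cells parallel to the first axis, select one with $\ell\sum_{\rm row}|\omega_j|\ge N^{-1}\sum_j|\omega_j|$. Let $o_2,\dots,o_n$ now denote the common transverse coordinates of its centers. Consider $q_d=\rho x(t)$ with

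$$x_1=2\sin t,\qquad x_2=o_2+\frac h4\sum_{\rm row}\omega_j\,\chi\Big(\frac{x_1-o_{j1}}\ell\Big),\qquad x_i=o_i\quad(i\ge3).$$

This reference runs a slalom: it passes each bump on the side given by $\omega_j$. Since $h\ell^{-\nu}=1$, it satisfies C1 for a small $\rho$ independent of $m$.

By (3), the second component of $f_\theta$ is $-\frac12v_1^2\,\partial M_{11}/\partial q_2$. Since $\omega_j\varphi'(\omega_j/4)=|\omega_j|\varphi'(\frac14)$,

$$(f_\theta-f_{\theta'})_2(z_d)=c_0\rho\,|\varphi'(\tfrac14)|\,h^s\,\dot x_1^2\sum_{\rm row}|\omega_j|\,\varphi\Big(\frac{x_1-o_{j1}}\ell\Big).$$

All terms are nonnegative, and $\sqrt3\le|\dot x_1|\le2$ on the row. The mean over a period is thus $\gtrsim h^s\ell\sum_{\rm row}|\omega_j|$. Taking expectations in (5) gives $\bar J_m\gtrsim h^s\asymp m^{-s/(2s+d)}$.

*Gravity, $n\ge1$.* Take $\ell=h$ with $1/h=\lceil(m/(c\log m))^{1/(2r+n)}\rceil$. Let $M=0$ and $b=c_0h^r\sum_j\theta_jU_j\iota_1$. Now $m\delta^2/N\lesssim c\log m$, while $N=h^{-n}$ exceeds a fixed power of $m$.

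For small $c$, Lemma 2 gives $\sum_j\pi_j\ge1$ with probability at least $1/2$. By conditional independence, $\mathbb P(\theta\ne\theta')\gtrsim1$. On that event, a reference resting at the center of a differing cell makes the left side of (5) equal to $c_0h^r$. Hence $\bar J_m\gtrsim(\log m/m)^{r/(2r+n)}$. For $n=1$, this is the dominant term of $\varepsilon_m$. ∎

**Corollary 1.** *Let $n\ge2$ and $Z_0=\{z\in Z:|q|\le\bar c\}$. Under C3 and C4, every estimate $\mu$ satisfies*

$$\sup_f\mathbb E\|\mu-f\|_{L^1(Z_0)}\gtrsim m^{-s/(2s+n)}.$$

**Proof.** Use the inertia family with $\ell=h\asymp m^{-1/(2s+n)}$. Its second component gives $\|f_\theta-f_{\theta'}\|_{L^1(Z_0)}\gtrsim h^sN^{-1}\sum_j|\omega_j|$. Apply Lemma 2 and the triangle inequality. ∎

This is Stone's rate, and it exceeds $\varepsilon_m$ by a power of $m$. Nevertheless, the bound of Theorem 1 can be attained.

### 3.3 Control Law

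**Theorem 2.** *Assume C1–C4 and $1\le\kappa\le m^{1/(\nu(2s+d))}/\log m$. With the kernel and the training inputs of Section 3.4, the deterministic law (4) satisfies, for every manipulator,*

$$\mathbb E\Big[\sup_{q_d,\ \xi(0)}\ \limsup_{t\to\infty}|\xi(t)|\Big]\lesssim\frac{\varepsilon_m}\kappa,\qquad \mathbb E\Lambda\lesssim\kappa.$$

*Moreover, $\bar J_m\asymp\varepsilon_m$.*

We first show that the closed loop responds mainly to integrals of the model error $\Delta=\mu-f$. Put

$$A=\kappa\sup_{q_d,\ T\le1/\kappa}\Big|\int_0^T\Delta(z_d)\,dt\Big|,\qquad D=\sup_Z\big(|\Delta|+|\partial\Delta/\partial q|\big).$$

Note that $A\le D$.

**Lemma 3.** *Assume C1–C3 and $D<\infty$. For all $\kappa\ge1$, $p\ge2$, references and initial states, the deterministic law (4) satisfies*

$$\kappa\limsup_{t\to\infty}|\xi(t)|\lesssim_pA+D^p.$$

The proof combines a normalized cross term, as in Whitcomb et al. (1993), with the filtered change of variables of averaging theory (Khalil, 2002).

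**Proof.** Define $Bx=K_dx+\kappa^{-1}C_M(q,x)\dot q_d$. By C2, $B$ is bounded and $x^\top Bx\gtrsim|x|^2$. The closed loop is

$$H\ddot e+C\dot e+\kappa(B\dot e+K_pe)=\Delta(q_c).$$

We will write it in two ways in the form

$$\dot e=x+d_1,\qquad H\dot x+Cx+\kappa(Bx+K_pe)=\kappa d_2,\qquad |d_1|\le1.$$

With $\psi=e/\sqrt{1+|e|^2}$, consider

$$V=\frac1{2\kappa}x^\top Hx+\frac12e^\top K_pe+\frac\alpha\kappa\psi^\top Hx.$$

Skew-symmetry gives

$$\begin{aligned}\dot V={}&-x^\top Bx+x^\top d_2+e^\top K_pd_1+\alpha\psi^\top(d_2-Bx-K_pe)\\&+\frac\alpha\kappa\big(\dot\psi^\top Hx+\psi^\top(\dot H-C)x\big).\end{aligned}$$

We have $|\psi|\le\min(1,|e|)$, $|\dot\psi|\le|x|+|d_1|$ and $|\dot H-C|\lesssim1+|x|$. For a small $\alpha>0$ independent of $\kappa$, we obtain $V\asymp|e|^2+|x|^2/\kappa$, and Young's inequality gives

$$\dot V\le-c\big(|x|^2+|\psi||e|\big)+c'\big(|d_1|^2+|d_2|^2+|e||d_1|\big).\tag{6}$$

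Also $\frac d{dt}\frac12x^\top Hx=\kappa x^\top(d_2-Bx-K_pe)$, so

$$\limsup|x|\lesssim\limsup(|e|+|d_2|).\tag{7}$$

First take $d_1=0$ and $d_2=\Delta(q_c)/\kappa$. Since $|x|^2+|\psi||e|\gtrsim\min(V,\sqrt V)$, (6) and (7) show that solutions are global and

$$\kappa\limsup|\xi|\lesssim D+D^2.$$

This proves the claim when $D$ exceeds any fixed $D_0>0$. For $D\le D_0$ with $D_0$ small, it shows that eventually $|\xi|\le1$.

In the latter case, let $\dot\zeta=-\kappa\zeta+\Delta(z_d)$ with $\zeta(0)=0$. Split the convolution formula for $\zeta$ into intervals of length $1/\kappa$ and integrate by parts on each. Since C1 is invariant under time shifts, this gives $|\zeta|\lesssim A/\kappa$.

Now take $d_1=H^{-1}\zeta$, which satisfies $|d_1|\le1$ for small $D_0$. Substitution yields

$$\kappa d_2=\Delta(q_c)-\Delta(z_d)+\kappa\zeta+(\dot H-C-\kappa B)d_1.$$

Once $|\xi|\le1$, we have $|d_2|\lesssim D_0|e|+A/\kappa$ and $|\psi||e|\ge|e|^2/2$. For small $D_0$, (6) becomes $\dot V\le-cV+c'A^2/\kappa^2$ with new constants. Thus $\limsup|e|\lesssim A/\kappa$, and (7) gives the same bound for $\dot e$. ∎

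### 3.4 Training

For fixed $q$, each component of (3) lies in the span of $1$, $a_i$ and $v_iv_j$. Dalla Libera and Carli (2020) also build kernels on this polynomial structure. Such a polynomial is determined by its values at the $n_0=(n+1)(n+2)/2$ nodes

$$(a_l,v_l)\in\big\{(0,0),\ (\tfrac{\bar c}2\iota_i,0),\ (0,\tfrac{\bar c}2(\iota_i+\iota_j)):i\le j\big\}.$$

Let $P_l(a,v)$ be the corresponding Lagrange basis. Then $f=\sum_lP_l(a,v)f_l(q)$ with $f_l(q)=f(a_l,v_l,q)$.

Call a node *moving* if $v_l\ne0$. For a moving node, $P_l=v^\top Q_lv$ with a symmetric matrix $Q_l$, and $f_l$ is bounded in $C^s$. For the other nodes, $f_l$ is bounded in $C^r$. Define

$$\Omega=\lceil m^{1/(2s+d)}\rceil,\qquad\Omega_0=\lceil(m/\log m)^{1/(2r+n)}\rceil.$$

Set $(\Omega_l,s_l)=(\Omega,s)$ at moving nodes and $(\Omega_l,s_l)=(\Omega_0,r)$ otherwise.

Sample each node at every position of the grid $\frac{2\pi}G\{0,\dots,G-1\}^n$, where $G=\lfloor(m/n_0)^{1/n}\rfloor$. For large $m$, $G\ge4\Omega_l$. For $j\in\mathbb Z^n$, let

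$$\chi_l(j)=\Big(1-\frac1m\Big)\prod_{i=1}^n\min\big\{1,(2-|j_i|/\Omega_l)_+\big\}.$$

Every joint uses the kernel

$$k(z,z')=\frac{\sigma^2}{G^n}\sum_lP_l(a,v)P_l(a',v')\sum_j\frac{\chi_l(j)}{1-\chi_l(j)}\cos\big(j^\top(q-q')\big).$$

The kernel matrix is block diagonal in $l$, and the discrete Fourier transform diagonalizes each block. If $\hat y_l(j)$ denotes the grid average of $y\exp(-\mathrm i j^\top q)$ at node $l$, the posterior mean is

$$\mu=\sum_lP_l(a,v)\mu_l(q),\qquad\mu_l(q)=\sum_j\chi_l(j)\hat y_l(j)\exp(\mathrm i j^\top q).$$

Split $\mu_l-f_l=\beta_l+\eta_l$ into its bias $\beta_l$ and its centered Gaussian part $\eta_l$.

We use two classical facts (Nikol'skii, 1975), with degrees counted in each variable:

- **Jackson.** A periodic function bounded in $C^{s_l}$ has a trigonometric approximation of degree $\Omega_l$ with uniform error $\lesssim\Omega_l^{-s_l}$ and gradient error $\lesssim\Omega_l^{1-s_l}$.
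- **Bernstein.** A partial derivative increases the supremum of a trigonometric polynomial by at most a factor of its degree.

Apart from the factor $1-1/m$, our estimator is the discrete de la Vallée Poussin operator. It reproduces polynomials of degree $\Omega_l$. Its norm is at most $3^n$, because in each variable it is twice one Fejér mean minus another. Applying it to the Jackson remainder gives

$$\sup|\beta_l|+\Omega_l^{-1}\sup|\nabla\beta_l|\lesssim\Omega_l^{-s_l}.\tag{8}$$

The Fourier coefficients of the noise are uncorrelated with variance $\sigma^2/G^n\asymp1/m$. Hence $\eta_l$ has pointwise variance $\lesssim\Omega_l^n/m$. By Bernstein's inequality, its supremum is at most twice its maximum over $O(\Omega_l^n)$ fixed points. Gaussian tails then give

$$\Big(\mathbb E\big[\sup|\eta_l|+\Omega_l^{-1}\sup|\nabla\eta_l|\big]^p\Big)^{1/p}\lesssim_p\sqrt{\Omega_l^n\log m/m}.\tag{9}$$

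At moving nodes, (9) is too weak to prove Theorem 2. The next lemma shows that part of this noise cancels along every reference, including references that stop or retrace their path.

**Lemma 4 (Noise along references).** *Let $\eta$ be a component of $\eta_l$ at a moving node, let $Q=Q_l$, and let $\kappa$ be as in Theorem 2. For a reference $\gamma$, put*

$$I(\gamma,T)=\int_0^T\eta(\gamma)\,\dot\gamma^\top Q\dot\gamma\,dt.$$

*Then $\kappa\,\mathbb E\sup_{\gamma,\ T\le1/\kappa}|I(\gamma,T)|\lesssim\sqrt{\Omega^d/m}$.*

**Proof.** *Variance.* Let $F$ be the Fejér kernel with Fourier coefficients $(1-|j|/(4\Omega))_+$. It has mean one and $0\le F\le4\Omega$. For any $y$, the primitive $\Theta(x)=\int_0^xF(x'-y)\,dx'$ satisfies $|\Theta|\le\bar c+2\pi$ on $[-\bar c,\bar c]$. For $T\le1$, integration by parts gives

$$\int_0^TF(\gamma_i-y)\,\dot\gamma_i^2\,dt=\big[\Theta(\gamma_i)\dot\gamma_i\big]_0^T-\int_0^T\Theta(\gamma_i)\ddot\gamma_i\,dt\lesssim1.$$

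Put $\Phi(q)=\prod_iF(q_i)$. Since $\Phi(q)\le(4\Omega)^{n-1}F(q_i)$ for each $i$,

$$\sup_q\int_0^T\Phi(\gamma-q)|\dot\gamma|^2dt\lesssim\Omega^{n-1}.\tag{10}$$

The Fourier coefficients of $\Phi$ are nonnegative, and at least $2^{-n}$ on the support of $\chi_l$. For a weight $|w(t)|\le|\dot\gamma(t)|^2$ and $T\le1/\kappa$, it follows from (10) that

$$\begin{aligned}\operatorname{Var}\int_0^T\eta(\gamma)w\,dt&\lesssim\frac1m\int_0^T\!\!\int_0^T\Phi(\gamma(t)-\gamma(t'))\,w(t)w(t')\,dt\,dt'\\&\lesssim\frac{\Omega^{n-1}}{\kappa m}=:\varsigma^2.\end{aligned}\tag{11}$$

For a partial derivative of $\eta$, the same computation gives the bound $\Omega^2\varsigma^2$.

*Increments.* The reference class is convex. The derivative of $I$ along a segment with direction $h=\gamma'-\gamma$ is, after integration by parts,

$$\begin{aligned}&\int_0^T\big[(\nabla\eta^\top h)\,\dot\gamma^\top Q\dot\gamma-2(\nabla\eta^\top\dot\gamma)\,h^\top Q\dot\gamma\big]dt\\&\qquad-2\int_0^T\eta\,h^\top Q\ddot\gamma\,dt+2\big[\eta\,h^\top Q\dot\gamma\big]_0^T,\end{aligned}$$

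where $\gamma$ stands for the current point of the segment. By (11), the first integral has standard deviation $\lesssim\Omega\varsigma\|h\|_\infty$, with the supremum taken on $[0,1/\kappa]$.

The pointwise standard deviation of $\eta$ is $\lesssim\sqrt{\Omega^n/m}\le\Omega\varsigma$, because $\kappa\le\Omega$. This bounds the remaining terms and the derivative in $T$. Hence

$$\big(\mathbb E|I(\gamma,T)-I(\gamma',T')|^2\big)^{1/2}\lesssim\varsigma\min\big\{1,\ \Omega(\|\gamma-\gamma'\|_\infty+|T-T'|)\big\}.\tag{12}$$

*Supremum.* We use two results from van der Vaart and Wellner (1996, Theorem 2.7.1 and Corollary 2.2.8). A bounded subset of $C^\nu[0,1]$ has logarithmic covering number $O(u^{-1/\nu})$ at radius $u$ in the supremum norm. Dudley's inequality bounds the expected absolute supremum of a centered separable Gaussian process that vanishes at one point by a constant times $\int_0^\infty\sqrt{\log\mathcal N(u)}\,du$, where $\mathcal N$ is the covering number in its $L^2$ metric.

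On $[0,1/\kappa]$, a reference is a polynomial of degree $\nu-1$ with bounded coefficients plus $\kappa^{-\nu}\tilde\gamma(\kappa t)$, with $\tilde\gamma$ bounded in $C^\nu[0,1]$. At radius $u\le1$, the pairs $(\gamma,T)$ therefore have logarithmic covering number $\lesssim\kappa^{-1}u^{-1/\nu}+\log(2/u)$. With (12),

$$\mathbb E\sup|I|\lesssim\varsigma\int_0^1\Big(\frac{(\Omega/u)^{1/\nu}}\kappa+\log\frac{2\Omega}u\Big)^{1/2}du\lesssim\varsigma\sqrt{\frac{\Omega^{1/\nu}}\kappa}=\frac1\kappa\sqrt{\frac{\Omega^d}m}.$$

The second inequality uses $\kappa\log m\le\Omega^{1/\nu}$. ∎

**Proof of Theorem 2.** Use (8) for all biases, Lemma 4 for the noise at moving nodes, and (9) for the remaining noise. This gives

$$\mathbb EA\lesssim\Omega^{-s}+\sqrt{\Omega^d/m}+\Omega_0^{-r}+\sqrt{\Omega_0^n\log m/m}\lesssim\varepsilon_m.$$

Since $s\ge2$ and $n-d<1$, (8) and (9) also give

$$(\mathbb ED^p)^{1/p}\lesssim_p\Omega^{1-s+(n-d)/2}\sqrt{\log m}+\Omega_0^{1-r}\lesssim m^{-c},$$

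with $c>0$ independent of $p$. Fix $p$ so large that $\mathbb E[D^p+D^{p+1}]\lesssim\varepsilon_m$. Lemma 3 then proves the ultimate bound.

From (4), $1+\Lambda\lesssim\kappa(1+D)$, so $\mathbb E\Lambda\lesssim\kappa$. Since $A\le D$,

$$J\lesssim(1+D)(A+D^p)\lesssim A+D^p+D^{p+1}.$$

Thus $\bar J_m\lesssim\varepsilon_m$, and Theorem 1 gives the converse. ∎

**Remark 1.** The proofs explain the half dimension at $\nu=2$. Averaging along one curve reduces noise of correlation length $h$ by the factor $h^{1/2}$. Choosing the worst of about $\exp(h^{-1/2})$ distinguishable references gives back the factor $h^{-1/4}$. A reference cannot gain more by lingering, because the Coriolis torque is quadratic in the velocity; this is the content of (10).

## 4. The Squared Exponential Kernel

### 4.1 Example

The original law uses the kernel $\sigma_f^2\exp(-|z-z'|^2/(2\lambda^2))$ on $\mathbb R^{3n}$ and injects its posterior uncertainty as noise. In the following example, a ripple in one coordinate forces a short length-scale in all $3n$ coordinates.

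**Theorem 3.** *Assume C1, C3, C4 and $n\ge2$, and fix $c_f>0$. Consider the stochastic law (4) with any PD gains, squared exponential kernels and the true noise variance $\sigma^2$. The hyperparameters of each joint may depend arbitrarily on the data, subject to $\lambda>0$ and $0<\sigma_f\le m^{c_f}$. Then every sampling scheme gives*

$$\bar J_m\gtrsim_{c_f}\big(m(\log m)^{3n/2}\big)^{-\frac s{2s+3n}}.$$

**Proof.** In this proof, constants may depend on $c_f$. Put

$$\Omega=\big\lceil c_3(m(\log m)^{3n/2})^{1/(2s+3n)}\big\rceil,\qquad\epsilon=c_2\Omega^{-s},$$

with $c_2$ small and $c_3$ large. The hidden constants below do not depend on $c_3$.

For small $c_0$, the manipulator with $M=c_0\Omega^{-r}\sin(\Omega q_2)\iota_1\iota_1^\top$ and $b=c_0\iota_2$ satisfies C3. The second component of its missing torque is

$$f_2=c_0-\tfrac12c_0\Omega^{-s}v_1^2\cos(\Omega q_2).$$

Let $\mu_2,\lambda,\sigma_f$ belong to the GP of the second joint. With probability at least $1/2$, its outputs satisfy $|Y|^2\lesssim m$, and hence $\|\mu_2\|_k^2\lesssim m$ by (1). It suffices to show $J>\epsilon$ on this event. Suppose instead that $J\le\epsilon$.

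*Length-scale.* Let $\rho=\bar c/3$ and $q_d=\rho\sin(t)\iota_1+y\iota_2$ for $0\le y\le\rho$. Lemma 1(a) gives

$$\Gamma(y):=\langle\mu_2(z_d)\rangle=c_0-\tfrac14c_0\rho^2\Omega^{-s}\cos(\Omega y)+O(\epsilon).$$

Take the finite difference of $\Gamma$ at zero of order $p=\lceil\log m\rceil$ and step $\pi/\Omega$. For small $c_2$, its absolute value is $\gtrsim\Omega^{-s}\ge m^{-s}$.

The $p$-th derivative of $k(z,\cdot)$ in one coordinate of $z$ has norm $\sigma_f\lambda^{-p}\sqrt{(2p-1)!!}\le\sigma_f(\sqrt p/\lambda)^p$. Bounding the finite difference by the derivative gives

$$m^{-s}\lesssim\Big(\frac{\pi\sqrt p}{\Omega\lambda}\Big)^pm^{c_f+1/2}.$$

Taking $p$-th roots yields $\lambda\lesssim\sqrt{\log m}/\Omega$.

*Signal variance.* Consider $q_d=x_0+x_1\cos t+x_2\sin t$, with $x_0,x_1,x_2$ independent and uniform in the ball of radius $\rho$. For each $t$, the linear map $(x_0,x_1,x_2)\mapsto z_d(t)$ has determinant $\pm1$. The law $P_0$ of $z_d(t)$, with $t$ uniform over a period, therefore has a bounded density on $\mathbb R^{3n}$.

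Lemma 1(a) gives $\int\mu_2\,dP_0\ge c_0/2$. The Fourier transform of the kernel is at most $\sigma_f^2(2\pi\lambda^2)^{3n/2}$. Thus

$$1\lesssim\|\mu_2\|_{L^2(\mathbb R^{3n})}^2\lesssim\sigma_f^2\lambda^{3n}\|\mu_2\|_k^2,$$

which shows $\sigma_f^{-2}\lesssim m\lambda^{3n}$.

*Injected noise.* Apply (1) with $z=q_c$ and $\phi=k(q_c,\cdot)/\sigma_f^2$. Whenever $|e|\le c_1\epsilon$, this gives

$$\Sigma_{22}(q_c)^{-2}\le\Psi(z_d),\qquad\Psi(z)=\sigma_f^{-2}+\sigma^{-2}\sum_i\exp\Big(-\frac{(|z-z_i|-c_1\epsilon)_+^2}{\lambda^2}\Big).$$

By Lemma 1(b), $\langle\Psi(z_d)\rangle\gtrsim\epsilon^{-2}$ for each of the references above. Averaging over them yields

$$\Omega^{2s}\lesssim\int\Psi\,dP_0\lesssim\sigma_f^{-2}+m(\lambda+\epsilon)^{3n}\lesssim m(\log m)^{3n/2}\Omega^{-3n}.$$

For large $c_3$, this contradicts the choice of $\Omega$. ∎

### 4.2 Discussion

Take $r=3$ and $\nu=2$. The table lists the exponent $a$ in the number $m=\epsilon^{-a}$ of training points needed for worst-case accuracy $\epsilon$, ignoring logarithms. For the controllers, accuracy means $\bar J_m\le\epsilon$.

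| Task | Dimension in the rate | $n=2$ | $n=6$ |
|---|---|---|---|
| Original stochastic law (Theorem 3) | at least $3n$ | $\ge5$ | $\ge11$ |
| Estimating the torque (Corollary 1) | at least $n$ | $\ge3$ | $\ge5$ |
| Optimal static control (Theorems 1 and 2) | exactly $n-\frac12$ | $11/4$ | $19/4$ |

The lower bounds concern the nonparametric class C3. They do not apply to an ideal serial chain with finitely many unknown parameters, to training for one prescribed reference, or to controllers with integral action or online learning. The optimal kernel is tuned to $r$ and $\nu$. Theorem 3 covers likelihood maximization within the stated range, but we do not claim that its exponent is sharp. It also leaves open the rate of the deterministic law with a squared exponential kernel.

## 5. Conclusions

We determined the minimax product of gain and tracking error for static control of manipulators with unknown $C^r$ inertia and gravity, $r\ge3$, from noisy offline data. Under an acceleration bound on the reference, learning the inertia has the effective dimension $n-1/2$ whenever $r<2n$. Otherwise gravity determines the rate.

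The controller structure of Beckers et al. (2017) attains this limit with a structured kernel and the posterior mean, so no other static law improves on it in order. For two or more joints, its original stochastic form loses a power of the sample size under the hyperparameter conditions of Theorem 3.
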